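# On Learning Perceptron Networks with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the learnability of a perceptron network depends on its *overlap*, the largest number of connections that leave any one input variable. Networks of overlap one are weakly learnable on the uniform distribution from first-order statistics, and several classes of them can be learned to any accuracy. We prove that a second connection per input destroys this. Networks of overlap two and depth three cannot be learned on the uniform distribution, even weakly, with polynomially many statistical queries of inverse polynomial tolerance. For networks of overlap three, and for AND/OR formulas that read each variable at most five times, we obtain the lower bound $n^{\Omega(\sqrt{\log n})}$. These two classes are also hard for algorithms that are not statistical. A polynomial time weak learner for either class, on any efficiently computable product distribution with biases bounded away from 0 and 1, would solve Learning Parity with Noise in dimension $N$, at a constant noise rate, in time $2^{O(N^{2/3})}$.

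**Key Words:** Nonoverlapping Neural Networks, Read-$k$ Formulas, PAC Learning, Statistical Queries, Learning Parity with Noise, Uniform Distribution.

## 1 Introduction

Feedforward threshold networks are hard to learn under cryptographic assumptions, even when the examples are uniformly distributed (Kharitonov, 1993). Positive results therefore need a restriction on the architecture. One of the most successful is the read-once, or μ, restriction: the network is a tree and each variable enters it once.

Schapire (1991) showed how to learn read-once AND/OR formulas on product distributions. Golea, Marchand and Hancock (1996) gave statistical algorithms, on the uniform distribution, for AND/OR trees of nonoverlapping perceptrons with binary weights. If membership queries are allowed, all nonoverlapping networks are learnable (Hancock et al., 1994).

The question that motivated Golea et al. was whether it is the overlap between receptive fields that makes learning hard. To make this quantitative, we let each variable enter the tree at most $k$ times and call $k$ the overlap. It is natural to expect a learning time that is polynomial for each fixed $k$. This is true of monotone DNF formulas (Hancock & Mansour, 1991) and of decision trees (Hancock, 1993). It is also consistent with the known hardness results for the uniform distribution, whose overlap grows with the number of variables (Kharitonov, 1993; Blum et al., 1994; Daniely & Vardi, 2021; Vardi, 2026). To our knowledge, no superpolynomial lower bound was known in this setting for any constant $k$, with noise-free labels and unrestricted hypotheses.

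We show that the expectation is false, and that for statistical algorithms it fails at the first opportunity.

- *Overlap two.* Networks of depth three cannot be weakly learned in polynomial time from statistical queries (theorem 7). No assumption is needed. Networks of overlap one can be weakly learned in this way, so the value two is optimal.
- *Overlap three, and overlap five with binary weights.* The statistical query complexity is $n^{\Omega(\sqrt{\log n})}$ (theorem 4).
- *Arbitrary algorithms.* The two classes just mentioned cannot be weakly learned from examples in polynomial time unless Learning Parity with Noise has an algorithm far faster than any known (theorem 10).

Under an arbitrary distribution, bounding the overlap is no help, because the distribution can supply many equal copies of each variable (Kearns et al., 1987). The uniform distribution supplies no copies, and a network of bounded overlap cannot manufacture them. Indeed, if each variable affects at most $k$ of $m$ unbiased bits, then these bits all agree with probability at most $2\cdot2^{-m/k}$ (Finner, 1992). A network can *test* whether several variables happen to agree, as in the read-thrice construction of Angluin and Kharitonov (1995). But such a test rarely succeeds, and it shows up in pairwise statistics.

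Our first idea is to try many tests on disjoint variables and let the first successful one decide the output. The statistical trace of the tests then becomes exponentially small. This gives overlaps three and five. At overlap two the test uses up both connections of each variable, and the output must be computed by the same two perceptrons that perform the test. Our main technical result is a pair of perceptrons that differ with noticeable probability although all their low-order statistics nearly coincide.

Several ingredients are borrowed. The passage from small low-order statistics to a statistical query bound is standard. Dachman-Soled et al. (2015) use it for functions that are close to resilient ones, including a read-once DNF, and obtain hardness of *agnostic* learning. That a decision list can have tiny correlation with all low-degree monomials, under a suitable distribution, goes back to Beigel (1994). Our difficulty is to achieve this under a product distribution. Reading a secret table with a small formula is a device of Daniely and Vardi (2021), and our recursive generation of noise is in the spirit of Ding, Jain and Komargodski (2025).

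## 2 Definitions

Variables take values in $\{-1,+1\}$, with $+1$ read as true. A *perceptron* computes $\mathrm{sgn}(\sum_i w_iy_i-\theta)$, where $\mathrm{sgn}(0)=+1$. Logarithms are to base 2.

**Networks of bounded overlap**

A *$k\mu$-network* is a rooted tree whose internal nodes are perceptrons and whose leaves are labeled by variables, each variable labeling at most $k$ leaves. Its *depth* is the largest number of perceptrons on a path. The $1\mu$-networks are the nonoverlapping networks.

A *$k\mu$-formula* is an AND/OR/NOT formula in which each variable occurs at most $k$ times. It is a special case of a $k\mu$-network with binary ($\pm1$) weights.

**Cells and chains**

A *cell* is a function $T$ with values in $\{-1,0,+1\}$. It is *active* at $x$ if $T(x)\ne0$, and its *activity* is $P(T\neq0)$. The *chain* of cells $T_1,\dots,T_M$, placed on disjoint sets of variables, outputs the value of the first active cell. It outputs $+1$ if no cell is active.

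Suppose that $T_j=(a_j+b_j)/2$ for networks $a_j$ and $b_j$. Then the chain is computed by one more perceptron:

$$\mathrm{sgn}\Big(1+\sum_{j=1}^M2^{M-j}(a_j+b_j)\Big).\tag{1}$$

Given a product distribution, a function $g$ is *$(D,\delta)$-neutral* if $|\mathbb E[g\psi]|\le\delta$ for every $[-1,1]$-valued function $\psi$ of at most $D$ variables.

## 3 The Learning Criteria

The *advantage* of a Boolean hypothesis $h$ on a target $f$ of $n$ variables is $\mathbb E[fh]$. A class is *weakly learnable* if a polynomial time algorithm finds, with probability at least $2/3$, a hypothesis of advantage at least $1/\mathrm{poly}(n)$. The hypothesis may be any function that can be evaluated in polynomial time. A class that is not weakly learnable is not PAC learnable in the sense of Valiant (1984).

A *statistical query* (SQ) of tolerance $\tau$ is a function $Q(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E[Q(x,f(x))]$ (Kearns, 1993). We say that a class is *$q$-hard* if no algorithm that makes at most $q$ queries of tolerance $1/q$ achieves advantage greater than $1/q$, with probability $2/3$, on every target in the class. The running time is not restricted.

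Overlap one is weakly SQ learnable on the uniform distribution, by a familiar argument. A $1\mu$-network $f$ is increasing or decreasing in each variable, so $|\mathbb E[fx_i]|$ is the probability that flipping $x_i$ changes $f$. These probabilities sum to at least $1-\mathbb E[f]^2$. Hence a constant or a literal has advantage $\Omega(1/n)$.

In *Learning Parity with Noise* (LPN), with dimension $N$ and noise rate $\eta$, the secret $\sigma\in\mathbb F_2^N$ is uniform. A sample is $(v,\,e\,(-1)^{\langle\sigma,v\rangle})$, where $v$ is uniform and $e$ is an independent sign that equals $-1$ with probability $\eta$. Suppose that these samples can be distinguished from uniform ones in time $t$, with a gap $\epsilon$ between the acceptance probabilities. Then $\sigma$ can be found in time $\mathrm{poly}(N,t,1/\epsilon)$ (Blum et al., 1993; Katz & Shin, 2006). For every constant $\eta>0$, the best known algorithms take time $2^{O(N/\log N)}$ (Blum et al., 2003).

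## 4 The Lower Bounds

### 4.1 Preliminary Lemmas

The first lemma turns a rarely active neutral cell into a neutral Boolean function.

**Lemma 1** *A chain of $M$ cells, each $(D,\delta)$-neutral and of activity at least $p$, is $(D,\,M\delta+e^{-pM})$-neutral.*

**Proof:** Put $Z_j=\prod_{l<j}(1-|T_l|)$. The chain equals $\sum_{j\le M}T_jZ_j+Z_{M+1}$. Let $\psi$ be as in the definition of neutrality, and fix all variables outside the $j$th cell. Then $Z_j\psi$ is a $[-1,1]$-valued function of at most $D$ variables of that cell. Hence $|\mathbb E[T_jZ_j\psi]|\le\delta$. Finally, $\mathbb E[Z_{M+1}]\le(1-p)^M$. □

The second lemma hides the relevant variables among irrelevant ones. Let $g$ be a Boolean function of $m$ independent variables. Replace its $i$th variable by $\nu$ independent variables $x_{i,1},\dots,x_{i,\nu}$ with the same law. For $\pi\in\{1,\dots,\nu\}^m$, put $g_\pi(x)=g(x_{1,\pi_1},\dots,x_{m,\pi_m})$.

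**Lemma 2** *Let $g$ be $(D,\delta)$-neutral. The class $\{g_\pi\}$ is $q$-hard provided that*

$$(2m+1)^D\delta\le\frac1{2q}\qquad\text{and}\qquad 8q^3\nu^{-D-1}<\frac23 .$$

**Proof:** Let $\phi$ take values in $[-1,1]$, and let $\phi=\sum_U\phi_U$ be its orthogonal (Fourier) decomposition. Here $\phi_U$ depends only on the variables in $U$, $|\phi_U|\le2^{|U|}$, and $\sum_U\mathbb E[\phi_U^2]\le1$.

Only subsets $U$ of the $m$ selected variables contribute to $\mathbb E[g_\pi\phi]$. Those with $|U|\le D$ contribute at most $(2m+1)^D\delta$ in absolute value. The square of the remaining contribution is at most the sum of $\mathbb E[\phi_U^2]$ over the selected sets with $|U|>D$. For a uniformly random $\pi$, this sum has mean at most $\nu^{-D-1}$. By Markov's inequality,

$$P_\pi\big(|\mathbb E[g_\pi\phi]|>1/q\big)\le4q^2\nu^{-D-1}.\tag{2}$$

Write each query as $\phi_0(x)+y\phi(x)$ and answer it with $\mathbb E[\phi_0]$. Once the coins of the algorithm are fixed, this determines all its queries and its hypothesis, independently of $\pi$. Apply (2) to these at most $q+1$ functions. Except with probability $8q^3\nu^{-D-1}$, all the answers are legal for $g_\pi$ and the advantage is at most $1/q$. □

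### 4.2 Networks of Overlap Three and Formulas of Overlap Five

Let $d$ be a power of two, and let $x$ and $x'$ be $d\times d$ arrays of variables. Let $\mathrm{EQ}(x)\in\{0,1\}$ indicate that every row of $x$ is constant, and let $\chi(x)$ be the product of the entries in the first column. Define two cells:

$$T^{(5)}=\mathrm{EQ}(x)\chi(x),\qquad T^{(3)}=\mathrm{EQ}(x)\,\mathrm{EQ}(x')\,\frac{\chi(x)+\chi(x')}2 .$$

For $T^{(3)}$, "row $\rho$" means the union of the $\rho$th rows of $x$ and $x'$. Both cells are active when all their inputs are $+1$.

**Lemma 3**

1. *A chain of cells $T^{(5)}$ is a $5\mu$-formula.*
2. *A chain of cells $T^{(3)}$ is a $3\mu$-network of depth three.*
3. *Each of the two cells equals $\mathbb E_\lambda\prod_{i\in\lambda}z_i$, where the $z_i$ are its inputs and $\lambda$ is an efficiently samplable random set that always meets every row.*

**Proof:** (1) The identity $A\oplus B=(A\wedge\neg B)\vee(\neg A\wedge B)$ gives a formula for the product of $d$ signs in which each sign occurs $d$ times. Put $x_{\rho,l}$ at the $l$th occurrence of the $\rho$th sign. The result is a read-once formula $\varphi$ that equals $\chi$ whenever $\mathrm{EQ}=1$.

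The obvious formula for EQ reads each variable twice. So the formula $(\mathrm{EQ}\wedge\varphi)\vee(\neg\mathrm{EQ}\wedge u)$ reads each variable of $x$ five times and reads $u$ once. Substitute the rest of the chain for $u$.

(2) List the quantities $(x_{\rho,l}-x_{\rho,1})/2$ and $(x'_{\rho,l}-x'_{\rho,1})/2$. Multiply them by distinct powers of 3 and add them. This gives an integer-valued linear form $L$ that vanishes exactly when $\mathrm{EQ}(x)\mathrm{EQ}(x')=1$.

Let $c_l(x)\in\{0,1\}$ indicate that column $l$ has at least $l$ entries equal to $-1$, and put $\varphi(x)=1+2\sum_{l=1}^d(-1)^lc_l(x)$. Then $|\varphi|\le2d+1$, and $\varphi=\chi$ whenever $\mathrm{EQ}=1$. Set

$$a=\mathrm{sgn}\big((2d+2)L+\varphi(x)\big),\qquad b=\mathrm{sgn}\big(-(2d+2)L+\varphi(x')\big).$$

If $L\neq0$ then $a=-b$. If $L=0$ then $a=\chi(x)$ and $b=\chi(x')$. Hence $T^{(3)}=(a+b)/2$. Each variable feeds $a$, $b$ and one column perceptron. Now use (1).

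(3) Consider one row $y$ of one array. The average of $\prod_{i\in\lambda}y_i$ over all even sets $\lambda$ is the indicator that $y$ is constant. The average over all odd sets is $y_1$ times that indicator. For $T^{(5)}$, take an independent odd set in each row. For $T^{(3)}$, choose one of the two arrays at random, and take odd sets in its rows and even sets in the rows of the other. □

**Theorem 4** *On the uniform distribution, the $3\mu$-networks of depth three and the $5\mu$-formulas are both $n^{\Omega(\sqrt{\log n})}$-hard.*

**Proof:** Let $d$ be the largest power of two with $2^{8d^2}\le n$, so that $n<2^{32d^2}$. By lemma 3, each cell is $(d-1,0)$-neutral. Its activity is at least $2^{-2d^2}$. A chain of $2^{3d^2}$ cells has $m\le\sqrt n$ variables, and by lemma 1 it is $(d-1,\exp(-2^{d^2}))$-neutral. For large $n$, lemma 2 applies with $\nu=\lfloor\sqrt n\rfloor$ and $q=n^{d/10}$. □

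### 4.3 Networks of Overlap Two

In $T^{(3)}$, the third connection of each variable serves to compute a parity. To remove it we need a cell whose sign is a *linear* threshold function wherever the cell is active. The construction has three steps:

1. We build a decision list over a large weighted alphabet whose low-order statistics almost vanish.
2. We express this list as the average of two perceptrons on independent biased bits.
3. We produce each biased bit by a perceptron on uniform bits of its own.

A *word* is an element of $\Sigma^K$, and its $K$ positions are called *slots*. The alphabet $\Sigma$ contains a *blank*. Every letter has a weight in $(0,1]$, and the blank has weight 1. The weight $w(x)$ of a word is the product of the weights of its letters.

A *$j$-list* is a decision list on words with outputs in $\{-1,0,+1\}$. Each rule tests whether at most $j$ specified slots hold specified letters, and the last rule is unconditional.

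**Lemma 5** *Fix $r\geq1$. For every sufficiently large power of two $s$, there are $K=O(s)$, a weighted alphabet of size $s^{O(s^5)}$, and a 3-list $F$ on $\Sigma^K$ with the following properties. $F$ equals $-1$ on the blank word, and*

$$\Big|\sum_xw(x)F(x)\psi(x)\Big|\le2^{-s^{10}/2}$$

*for every $[-1,1]$-valued function $\psi$ of at most $r$ slots. The implied constants depend only on $r$.*

**Proof:** See Appendix A. □

What matters is that this error is smaller than every fixed power of $|\Sigma|^{-K^3}$, which is roughly the activity of the cell that we now build.

**Lemma 6** *Fix $D\geq 1$, and let $s$ be a sufficiently large power of two. On the uniform distribution, there is a $(D,\,3\cdot2^{-s^{10}/2})$-neutral cell $(a+b)/2$ with at most $2^{s^6}$ variables and activity at least $2^{-s^9}$, where $a$ and $b$ are $1\mu$-networks of depth two. On a suitable product distribution, $a$ and $b$ can be taken to be single perceptrons.*

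**Proof:** Apply lemma 5 with $r=3D$. For each set $S$ of one, two or three slots and each $u\in\Sigma^S$, introduce a bit $y_{S,u}\in\{0,1\}$. There are $Q=O(s^3)$ such sets and $B=s^{O(s^5)}$ bits. The *code* of a word $x$ has $y_{S,u}=1$ exactly when $x$ agrees with $u$ on $S$.

Make the bits independent. Let the odds $P(y_{S,u}=1)/P(y_{S,u}=0)$ be $w(u)/B$ if $|S|=1$, and $1/B$ otherwise. Every code has exactly $Q$ ones. So the code of $x$ has probability $\gamma\,w(x)$, where

$$\gamma=P(y=0)\,B^{-Q}\ge\tfrac13B^{-Q}=2^{-O(s^8\log s)}.$$

The codes are exactly the 0/1 solutions of the equations

$$\sum_{\ell\in\Sigma}y_{\{i\},\ell}=1,\qquad\sum_{u:\,u_i=\ell}y_{S,u}=y_{\{i\},\ell}\quad(i\in S,\ \ell\in\Sigma).$$

Combine these equations using distinct powers of $2B+1$. This gives one integer affine form $L(y)$ that vanishes exactly on the codes.

Let $F$ have $J$ rules. On codes, the condition of the $j$th rule is a single bit $y^{(j)}$, with $y^{(J)}=1$. Let $v_j^+$ be the output of this rule with 0 replaced by $+1$, and let $v_j^-$ be its output with 0 replaced by $-1$. Set

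$$a=\mathrm{sgn}\Big(2^JL+\sum_j2^{J-j}v_j^+y^{(j)}\Big),\qquad b=\mathrm{sgn}\Big(-2^JL+\sum_j2^{J-j}v_j^-y^{(j)}\Big).$$

Then $T=(a+b)/2$ vanishes off the codes and equals $F(x)$ on the code of $x$. The blank word shows that its activity is at least $\gamma$. On codes, a function of $D$ bits is a function of at most $3D$ slots. Since $\gamma\le1$, the cell is $(D,2^{-s^{10}/2})$-neutral. This proves the last claim of the lemma.

For the uniform distribution, compute each $y_{S,u}$ by comparing a binary number, made of $s^{10}$ variables of its own, with a constant. This comparison is a perceptron. The constants can be chosen so that the law of $y$ changes by at most $B2^{-s^{10}}\le2^{-s^{10}/2}$ in total variation. If $\psi$ depends on at most $D$ of the new variables, then $\mathbb E[\psi\mid y]$ depends on at most $D$ bits of $y$. The stated bounds follow. □

**Theorem 7** *For every constant $C$ and all sufficiently large $n$, the $2\mu$-networks of depth three are $n^C$-hard on the uniform distribution. The $2\mu$-networks of depth two are $n^C$-hard on a suitable product distribution known to the learner.*

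**Proof:** We may assume that $C$ is a positive integer. Take $D=6C$, and let $s$ be the largest power of two with $2^{6s^9}\le n$. Thus $\log n=\Theta(s^9)$.

Chain $M=2^{2s^9}$ of the cells of lemma 6 by means of (1). This gives a $2\mu$-network of the required depth on $m\le\sqrt n$ variables. By lemma 1 it is $(D,\delta)$-neutral with

$$\delta=3\cdot2^{2s^9-s^{10}/2}+\exp(-2^{s^9})=n^{-\omega(1)}.$$

For large $n$, lemma 2 applies with $\nu=\lfloor\sqrt n\rfloor$ and $q=n^C$. □

All the weights in these networks can be taken to be integers with polynomially many bits.

### 4.4 Learning from Examples by Arbitrary Algorithms

Fix $\alpha\in(0,1/2]$. In this section, the inputs follow any product distribution whose probabilities $P(x_i=1)$ are rationals in $[\alpha,1-\alpha]$ that can be computed in time polynomial in $n$. The uniform distribution is a special case.

Let $T$ be either cell of section 4.2, and put $N=d^3$ and $\kappa=2^{d^2}$. The reduction has three steps:

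1. We feed the cell with values read from secret tables.
2. We show that a chain of such cells looks random if its output is corrupted by noise.
3. We let copies of the network generate this noise.

**Tables.** Let $b$ be the least integer with $(1-\alpha)^b\le\kappa^{-2}$. A *block* consists of $\lceil\kappa\alpha^{-b}\rceil=2^{O(d^2)}$ disjoint groups of $b$ variables. Its *outcome* is the number of the first group that is entirely true, or "none". Every outcome has probability at most $\kappa^{-2}$.

Assign to each outcome an independent uniform *index* in $\mathbb F_2^{d^2}$. By Chernoff bounds, except with probability $2\kappa e^{-\kappa/8}$ over this assignment, the index $I$ of the block satisfies

$$\frac1{2\kappa}\le P(I=v)\le\frac2\kappa\qquad\text{for all }v.\tag{3}$$

We shall use $2^{O(d^2)}$ blocks, so we may fix assignments for which (3) holds in all of them. Every Boolean function of $I$ is a decision list over disjoint conjunctions, and hence a read-once formula.

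A *key* is a vector $\sigma=(\sigma_1,\dots,\sigma_d)\in\mathbb F_2^N$. In a *keyed cell*, each input of $T$ has its own block, and an input in row $\rho$ takes the value $(-1)^{\langle\sigma_\rho,I\rangle}$. Substituting read-once formulas on disjoint blocks does not increase the overlap.

Let $g$ be a chain of $M=2^{5d^2}$ keyed cells with independent uniform keys. By (3), each input of a cell equals $+1$ with probability at least $1/4$. So each cell has activity at least $2^{-4d^2}$, and for all keys

$$P(\text{no cell is active})\le\exp(-2^{d^2}).\tag{4}$$

Averaged over the key, a monomial of lemma 3(3) vanishes unless, in every row, the indices that it involves sum to zero. By (3), this has probability at most $(2/\kappa)^d$. The expansion used in lemma 1 therefore gives, over keys and inputs,

$$|\mathbb E[g]|\le M(2/\kappa)^d+\exp(-2^{d^2})=o(1).\tag{5}$$

Call two sources of examples *separable* if some test that runs in time $2^{O(d^2)}$ accepts them with probabilities that differ by at least $2^{-O(d^2)}$. Keys are drawn once, while noise and coins are drawn anew for each example.

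**Lemma 8** *Let $e$ be a noise sign of rate $\eta$. If the examples $(x,e\,g(x))$ are separable from examples labeled by fair coins, then LPN samples of dimension $N$ and rate $\eta$ are separable from uniform samples.*

**Proof:** In the $j$th hybrid source, the label is $e$ times the value of the first active cell among the first $j$ cells. It is a fair coin if none of these is active. Hybrid 0 has random labels. By (4), hybrid $M$ differs negligibly from $(x,e\,g(x))$. So it suffices to convert LPN samples into hybrid $j$, and uniform samples into hybrid $j-1$, for a randomly chosen $j$.

The LPN secret serves as the $j$th key, and we choose the other keys ourselves. Given a sample $((v_1,\dots,v_d),y)$, draw $\lambda$ as in lemma 3. Choose indices $I_i$ for the inputs of cell $j$ uniformly, subject to

$$\sum_{i\in\lambda\,\cap\,\text{row }\rho}I_i=v_\rho\qquad(\rho=1,\dots,d).$$

Since $\lambda$ meets every row and $v$ is uniform, these indices are uniform and independent of $\lambda$.

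Keep the sample with probability $\prod_i(\kappa P_i(I_i)/2)$, where $P_i$ is the law of the index of block $i$. This number is at most 1 by (3), and its mean is at least $2^{-2d^2}$. In a kept sample the indices have law $\prod_iP_i$, and they are still independent of $\lambda$ and of the noise. Draw each block of cell $j$ conditionally on its index, and draw all other variables freely. Then $x$ has the correct distribution.

For an LPN sample, $y=e\prod_{i\in\lambda}z_i$, where the $z_i$ are the inputs of cell $j$. So, given $x$ and the keys, $y$ has mean $(1-2\eta)T_j(x)$. For a uniform sample, $y$ is a fair coin. If one of the first $j-1$ cells is active, we compute the label ourselves, with fresh noise. Otherwise we output $y$. This produces hybrid $j$ or hybrid $j-1$, as required. □

**Removing the noise.** Let $c\ge7$ be a constant. Put $f_0=g$ and

$$f_\ell=\big(g\vee(u_1\wedge\dots\wedge u_c)\big)\wedge(u_{c+1}\vee\dots\vee u_{2c}),\tag{6}$$

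where $u_1,\dots,u_{2c}$ are copies of $f_{\ell-1}$. Every copy of $g$ has its own variables and its own independent keys, so the overlap is unchanged. Let $f_\ell^*$ be obtained from $f_\ell$ by replacing each copy of $f_0$ by a fair coin.

**Lemma 9** *For large $d$, over keys, inputs and coins, $P(f_\ell\neq f^*_\ell)\le\big(3c(2/3)^c\big)^\ell$.*

**Proof:** We first show by induction that $f_\ell$ and $f_\ell^*$ are true with probability in $[1/3,2/3]$. For $\ell=0$ this follows from (5). For larger $\ell$, the output of (6) differs from $g$ with probability at most $2(2/3)^c<1/8$, and we use (5) again.

Now change the $u_i$ into their starred versions one at a time. A change can affect the conjunction or disjunction containing $u_i$ only if its other $c-1$ arguments take prescribed values. These arguments are independent of each other and of the pair $(u_i,u_i^*)$. Hence each level multiplies the bound on the probability of disagreement by at most $2c(2/3)^{c-1}$. □

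**Theorem 10** *Suppose that the $3\mu$-networks, or the $5\mu$-formulas, are weakly learnable from random examples on a product distribution as above. Then, for some constant $\eta>0$, LPN of dimension $N$ and noise rate $\eta$ can be solved in time $2^{O(N^{2/3})}$.*

**Proof:** By padding the secret, we may assume that $N=d^3$ with $d$ a power of two.

Suppose for a moment that the $u_i$ in (6) are independent coins, each true with probability $p\in[1/3,2/3]$. Then (6) passes $g$ through a channel whose two error probabilities are

$$\epsilon_1=(1-p)^c,\qquad\epsilon_2=p^c(1-\epsilon_1).$$

Both lie in $[\eta,1/2]$, where $\eta=4^{-c}$. Such a channel can be simulated from $e\,g$, with $e$ of rate $\eta$. To see this, describe a channel by its probabilities of returning true on the two values of $g$. Processing $e\,g$ gives every point in the convex hull of $(0,0)$, $(1,1)$, $(\eta,1-\eta)$ and $(1-\eta,\eta)$, and this hull contains $[\eta,1-\eta]^2$.

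If $g$ is also replaced by a fair coin, the output is true with probability $(1-\epsilon_1+\epsilon_2)/2\in[1/3,2/3]$. Starting from $p_0=1/2$, this recursion defines numbers $p_\ell$.

The target $f$ is a read-once formula applied to $d^3+1$ independent copies of $f_{d^2}$. We choose the formula to be nearly unbiased on coins that are true with probability $p=p_{d^2}$. To approximate a probability $\theta$, use $u\wedge(\text{a formula for }\theta/p)$ if $\theta\le p$, and $u\vee(\text{a formula for }(\theta-p)/(1-p))$ otherwise. Each step multiplies the error by at most $2/3$. Starting from $\theta=1/2$, the final error is at most $(2/3)^{d^3}$.

The target lies in the given class. Its number of variables satisfies $2^{d^2}\le n\le(cA)^{d^2}$ for large $d$, where $A$ depends only on $\alpha$. Suppose that the learner runs in time $n^C$ and achieves advantage $n^{-C}$. Fix $c$ so large that

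$$(cA)^{3C}\cdot3c(2/3)^c\le1/2.\tag{7}$$

Consider the following test. Run the learner for at most $n^C$ steps, and accept if its hypothesis has empirical advantage at least $n^{-C}/2$ on $n^{3C}$ new examples. On examples of $f$, the test accepts with probability at least $2/3-o(1)$.

Replace every copy of $f_0$ by a fair coin. By lemma 9 and (7), the probability that this changes any label seen by the test is $o(1)$.

Next take the nodes of the form (6) one at a time, in order of increasing $\ell$, and replace the output of each by a coin that is true with probability $p_\ell$. At the end, the labels are independent of the inputs and have bias $2^{-\Omega(d^3)}$. The test then accepts with probability $o(1)$.

There are at most $n$ replacements, so a randomly chosen one lowers the acceptance probability by $\Omega(1/n)$ on average. When a node is replaced, its arguments $u_i$ are already independent coins. The sources before and after the replacement are therefore obtained by applying one and the same procedure to $(x,e\,g(x))$ and to randomly labeled examples. This procedure simulates the rest of the network with keys of its own, in time $\mathrm{poly}(n)=2^{O(d^2)}$. Lemma 8 and the search-to-decision reduction quoted in section 3 complete the proof. □

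## 5 Conclusion and Open Problems

For weak learning from statistical queries on the uniform distribution, the transition from easy to hard occurs between one and two connections per input, and it occurs already at depth three. Removing the overlap thus makes learning easier in a way that merely bounding it does not. Unless LPN is much easier than is now believed, algorithms that inspect individual examples fail by overlap three, and by overlap five when the weights are binary.

Our hardness result for overlap two concerns statistical queries only, and it uses very large weights. We do not know whether it extends to all algorithms under a standard assumption. Nor do we know the least hard overlap for binary weights. The networks of theorem 10 have unbounded depth, and a version of constant depth would be of interest. Finally, none of our bounds applies to learners that may ask membership queries.

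## Appendix A: Proof of lemma 5

We imitate the low-order statistics of the blank word by a decision list supported on other words, correcting the error repeatedly. In the first stage, each correcting word receives a new letter of its own, by which the list recognizes it. This makes the error only polynomially small in the size of the alphabet. In the second stage, large families of correcting words share one copy of the first-stage construction. The error then falls much faster than the alphabet grows.

Throughout, implied constants depend only on $r$. We put $\beta=2\cdot r!$ and $t=s^5$.

**Notation**

Every letter has an integer *level* $v\ge0$ and has weight $\beta^{-v}$. The blank has level 0. The level of a word is the sum of the levels of its letters.

We work with formal real combinations $P=\sum c_xx$ of words, and we write 1 for the blank word. Words that occupy disjoint sets of slots, being blank elsewhere, are multiplied by superposing them. This product extends bilinearly.

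Let $P|_S$ be the result of blanking all slots outside $S$. Write $P\equiv Q$ if $P|_S=Q|_S$ whenever $|S|\le r$. In that case $P$ and $Q$ give the same value to $\sum_xc_x\psi(x)$ for every function $\psi$ of at most $r$ slots. The relation $\equiv$ is preserved by addition and by multiplication on disjoint slots.

Consider a product of $r+1$ combinations on disjoint slots, each with coefficient sum zero. It is $\equiv0$, because every set of $r$ slots misses one of the factors. Write a word as $\prod_i(1+(x_i-1))$, where $x_i$ is its restriction to slot $i$, and expand. By linearity we obtain

$$P\equiv\sum_{|U|\le r}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}\,P|_S .\tag{8}$$

On $K$ slots, the right side has at most $(2K+1)^r$ summands.

By a *sum* we mean a finite sequence of nonzero terms $cx$, in which like terms need not be collected.

- Its *size* is the number of terms, and its *norm* is the total of the numbers $|c|$.
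- It has *precision* $m$ if every $c$ is an integer multiple of $\beta^{-m}$.
- It is *admissible* if $|c|\le w(x)$ in every term, and *exact* if $|c|=w(x)$ in every term.

Blanking slots preserves size, norm, precision and admissibility.

**Lemma 11**

1. *The product of a $j$-list with the indicator of a conjunction of constraints, each on at most $j$ slots, is a $j$-list.*
2. *Let $F_1,\dots,F_p$ be $j$-lists. Suppose that for each $i\geq2$ there is a set $\Gamma_i$ of letters such that every word in the support of $F_i$ contains a letter of $\Gamma_i$, while no word in the support of $F_1,\dots,F_{i-1}$ does. Then $\sum_iF_i$ is a $(j+1)$-list.*

**Proof:** (1) Put in front one rule, with output 0, for each way of violating a constraint.

(2) Given a word $x$, let $i$ be largest such that $x$ contains a letter of $\Gamma_i$, with $i=1$ if there is none. Then all the lists other than $F_i$ vanish at $x$. So we write out the lists in the order $F_p,\dots,F_1$. For $i\geq2$, we replace each rule of $F_i$ by all its conjunctions with a condition saying that a given slot holds a given letter of $\Gamma_i$. □

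A list has only the values $0$ and $\pm1$, so it can use only exact terms. The next lemma converts admissible terms into exact ones. It uses letters $y_v$ of level $v$, where $y_0$ is the blank. We shall need only $v\le s^{12}$.

**Lemma 12** *Let $cx$ be an admissible term such that $c/w(x)$ is an integer multiple of $\beta^{-m}$. Choose $r+1$ slots that are blank in $x$. Then $cx$ is equivalent to an exact sum of size $O((m+1)^{r+1})$ and norm at most $(2m+1)^r|c|$. The words of this sum differ from $x$ only in the chosen slots, and their levels exceed that of $x$ by at most $m+r$.*

**Proof:** Number the chosen slots $0,\dots,r$, and let $y_{j,v}$ denote the letter $y_v$ in slot $j$. Define

$$G_{0,v}=y_{0,v},\qquad G_{j,v}=y_{j,v}-\sum_{a=0}^{v-1}(y_{j,a+1}-y_{j,a})\,G_{j-1,v-a}.$$

The differences sum to $y_{j,v}-1$. Hence

$$G_{j,v}-1=-\sum_{a=0}^{v-1}(y_{j,a+1}-y_{j,a})(G_{j-1,v-a}-1).$$

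By induction, $G_{j,v}-1$ is a combination of products of $j+1$ factors on distinct slots, each with coefficient sum zero. Thus $G_{r,v}\equiv1$. Also by induction, $G_{j,v}$ consists of at most $(2v+1)^j$ words with coefficients $\pm1$, all with levels between $v$ and $v+j$.

Expand $|c|/w(x)$ in base $\beta$ as a total of at most $\beta(m+1)$ numbers $\beta^{-v}$ with $0\le v\le m$. Multiply each corresponding term $\pm w(x)\beta^{-v}x$ by $G_{r,v}$. In every resulting term, the coefficient is $\pm\beta^i$ times the weight of the word, for some $0\le i\le r$. Split that term into $\beta^i$ exact terms. □

In particular, if $cx$ has precision $m'$, we may take $m=m'-\mathrm{level}(x)$, and the result has precision $m'+r$.

The next lemma shows that the effect of $s$ new letters can be cancelled with norm $O(1)$, instead of norm proportional to $s$. This is what makes the error decrease.

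**Lemma 13** *Let $g_1,\dots,g_s$ be letters of level 0, placed in $s$ distinct slots. There is an admissible sum $V$ on these slots and letters, of size $O(s^r)$, norm $O(1)$ and precision $O(\log s)$, such that*

$$s\cdot1\equiv g_1+\dots+g_s+V.$$

**Proof:** Put $\Phi(p)=\prod_i(1+p(g_i-1))$. Up to $\equiv$, this is a polynomial of degree at most $r$ in $p$, and its derivative at 0 is $\sum_i(g_i-1)$. Let $h$ be the largest power of two with $h\le1/r$. Newton's formula for the derivative, in terms of forward differences $\Delta_h$, gives

$$\sum_i(g_i-1)\equiv\frac1h\sum_{l=1}^r\frac{(-1)^{l-1}}l\,\Delta_h^l\Phi(0)=\sum_{j=0}^rc_j\Phi(jh).$$

The constants $c_j$ depend only on $r$ and are integer multiples of $1/r!$.

Now $\Phi(jh)$ is the law of a random word that contains each $g_i$ independently with probability $jh$. It is equivalent to any $r$-wise independent law with the same marginals. To get one with small support, identify the slots with $\mathbb F_s$ and draw a uniform polynomial of degree less than $r$. Include $g_i$ when the value of the polynomial at $i$ lies in a fixed set of size $jhs$. This law is an average $\Phi_j$ of $s^r$ words. Take $V=-\sum_jc_j\Phi_j$. Its coefficients $-c_js^{-r}$ have absolute value at most 1 for large $s$. □

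**The first stage**

**Lemma 14** *On $K_0=O(s)$ slots and $s^{O(t)}$ letters, there are $H$ and $E$ with $H+E\equiv1$ such that:*

1. *$H=\sum_xw(x)F_0(x)\,x$, where $F_0$ is a 2-list that vanishes on the blank word;*
2. *$E$ is an admissible sum of size $s^{O(t)}$, norm at most $2^{-t}$ and precision $s^6$.*

**Proof:** Start from $H=0$ and $E=1$. A *round* treats each term $cx$ of $E$ as follows. Apply lemma 12 to $(c/s)x$. For each exact term $\pm w(z)z$ obtained, choose $s$ slots that are blank in $z$ and $s$ letters $g_i$ of level 0 that have never been used. By lemma 13,

$$\pm s\,w(z)z\equiv\sum_i\pm w(z)\,zg_i\ \pm\ w(z)\,zV.$$

Add the exact terms $\pm w(z)zg_i$ to $H$, and put the admissible terms of $\pm w(z)zV$ into the new $E$. This preserves $H+E\equiv1$.

Every term of $H$ contains a letter that occurs in no earlier term of $H$, and the indicator of a single word is a 1-list. So claim 1 holds at all times, by lemma 11.

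An *epoch* consists of $7r+1$ rounds, followed by an application of (8) to $E$. At the start of an epoch, each word of $E$ has at most $r$ nonblank slots. Hence $K_0=r+(7r+1)(s+r+1)$ slots suffice.

We run $t$ epochs. Each round adds $O(\log s)$ to the precision, so the precision never exceeds $s^6$ for large $s$. Each epoch multiplies the size by $s^{O(1)}$. This gives the bounds on the size and on the number of letters.

It remains to bound the norm. A round multiplies it by $O((2m+1)^r/s)$, where $m$ is the parameter in lemma 12. In the first round of an epoch, $m\le s^6$. In each later round, $c/w(x)$ is, up to sign, a coefficient of $V$, so $m=O(\log s)$. The use of (8) costs a factor $O(s^r)$. An epoch therefore multiplies the norm by

$$O\Big(s^{6r-1}\cdot\big((\log s)^r/s\big)^{7r}\cdot s^r\Big)=O\big((\log s)^{7r^2}/s\big),$$

which is at most $1/2$ for large $s$. □

**The second stage**

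We now use $K=r+2(r+1)^2+K_0$ slots. A *product* is an expression $\pm A_1\cdots A_q$ with $q\le r+2$, whose factors are admissible sums on disjoint sets of slots. We never multiply these sums out. Writing $\|A\|$ for the norm of a sum, the *norm* of a product is $\prod_i\|A_i\|$ and its *bulk* is $\prod_i\max(1,\|A_i\|)$. Its precision is the total of the precisions of its factors.

We maintain a relation

$$1\equiv(\text{total of the finished pieces})+(\text{total of the pending products}).$$

At the start there are no finished pieces, and the only pending product is 1. In one *step*, each pending product undergoes four operations.

*(a) Restriction.* By (8), replace the product by $s^{O(1)}$ signed restrictions to sets $S$ of at most $r$ slots. The restriction of a product is the product of the restrictions. At most $r$ factors have a slot in $S$, and the others become numbers. The product $\xi$ of these numbers is at most the bulk in absolute value. Write $\xi$ as one admissible sum of norm $|\xi|$, made of $\lceil|\xi|\rceil$ multiples of the blank word.

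Each product now has at most $r+1$ factors and occupies at most $r$ slots. Its norm, bulk and precision have not increased.

*(b) Weights.* Give each factor $r+1$ free slots, and apply lemma 12 to all its terms. Every factor becomes exact.

*(c) Names.* Give each factor $r+1$ more free slots. Give each term $\tau$ of the factor a new letter of level 0, its *name*, and write $n_{\tau,i}$ for this letter in the $i$th of these slots. Multiply the term by

$$1-\prod_{i=1}^{r+1}(1-n_{\tau,i})=\sum_{J\neq\emptyset}(-1)^{|J|+1}\prod_{i\in J}n_{\tau,i},$$

which is $\equiv1$. Sort the resulting terms of the factor into $O(1)$ groups, according to $J$ and to their sign. Distribute the product over these groups. We obtain $O(1)$ products $\pm A_1\cdots A_q$ with $q\le r+1$, where

$$A_i=\sum_{x\in X_i}w(x)\,x$$

for a set $X_i$ of distinct words.

Membership in $X_i$ is a conjunction of constraints on at most two slots. Indeed, the slot $\min J$ must hold one of the names in the group, and each other slot of the factor must hold the letter that this name prescribes.

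*(d) Sharing.* For each of these products, take a copy $H'+E'\equiv1$ of lemma 14 on $K_0$ free slots. In this copy, all nonblank letters are replaced by new letters of the same levels. Then

$$\pm A_1\cdots A_q\ \equiv\ \pm A_1\cdots A_qH'\ \pm\ A_1\cdots A_qE'.$$

The first summand is a finished piece. The second is a pending product for the next step.

**The finished pieces form a 3-list**

By (c), lemma 14 and lemma 11(1), each finished piece has the form $\sum_xw(x)F_i(x)x$ for a 2-list $F_i$. Here we also impose the constraints that unused slots be blank.

Order the pieces by the time of their creation. Every word in the support of a piece contains a nonblank letter of its copy $H'$, and no earlier piece uses these letters. Put in front of them the list that equals $-1$ on the blank word and 0 elsewhere. By lemma 11(2), the total of all these lists is a 3-list $F$. It equals $-1$ on the blank word, and

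$$\sum_xw(x)F(x)\,x\equiv-(\text{total of the pending products}).\tag{9}$$

**The bounds**

We run $t=s^5$ steps. A step adds at most $r(r+1)+s^6$ to the precision of a product, so all precisions stay below $s^{12}$. Consequently, operation (b) multiplies the size and the norm of a factor by at most $s^{O(1)}$. The groups formed in (c) have no greater size or norm than the factors they come from. Operation (d) adds a factor of size $s^{O(t)}$ and norm at most $2^{-t}$.

By induction, after $i\le t$ steps:

- there are at most $s^{O(i)}$ pending products;
- each has bulk at most $s^{O(i)}$ and norm at most $(s^{O(1)}2^{-t})^i$;
- each factor has size at most $s^{O(t+i)}$.

The last item uses the bound on the bulk to control the size of the factor $\xi$ in (a).

Each step therefore introduces $s^{O(t)}$ names and $s^{O(t)}$ copies of lemma 14. The final alphabet has $s^{O(t)}=s^{O(s^5)}$ letters. After $t$ steps, the norms of the pending products total at most

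$$\big(s^{O(1)}2^{-t}\big)^t\le2^{-t^2/2}=2^{-s^{10}/2}$$

for large $s$. Together with (9), this proves lemma 5. □
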